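# NEIGHBOURHOOD MODELS CLOSED UNDER MARGINALISATION, CONDITIONING, ITERATION AND MIXTURES: A CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neighbourhood model is convenient when the usual operations return a model of the same kind, something that is normally checked one model at a time. We solve the converse problem for distorting functions that are defined on the strictly positive probabilities of all finite spaces, are positive definite and continuous, and have convex balls. The balls are closed under marginalisation, conditioning, iterated distortion and a weak form of mixture if and only if they are those of the constant odds ratio model, of the Hellinger distance, or of a member of a one-parameter family that runs from the pari mutuel model, through the total variation, to the linear vacuous model. The first three closure properties already force the lower probabilities to be on this list, and they give the complete classification when the credal sets are polytopes. No symmetry, smoothness or additivity over outcomes is assumed.

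**Keywords:** Neighbourhood models, distorted probabilities, conditioning, vertical barrier models, constant odds ratio, Hellinger distance.

## 1. Introduction and reminders

Montes, Miranda and Destercke [11, 12] placed the best known neighbourhood models in a common frame and compared them. The pari mutuel (PMM), linear vacuous (LV), constant odds ratio (COR) and total variation (TV) models are preserved by conditioning, while the Kolmogorov and $L_1$ models are not. Such a comparison cannot say why these four models behave well, or whether others behave equally well. To answer these questions we treat the distorting function as the unknown.

Let $\mathbb P^*(\mathcal X)$ be the set of strictly positive probabilities on a finite space $\mathcal X$. A *pair* $(P,Q)$ consists of two elements of the same $\mathbb P^*(\mathcal X)$. Its *ratios* are the numbers $P(x)/Q(x)$, the smallest and largest of which are denoted by $m$ and $M$. A *distorting function* assigns a number $d(P,Q)\in[0,\infty)$ to every pair on every finite space. Its balls are
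$$B_d^\delta(Q)=\{P\in\mathbb P^*(\mathcal X)\mid d(P,Q)\le\delta\},\qquad \delta\in[0,\infty].$$
The closure of a ball is its credal set, whose lower envelope is denoted by $\underline P$. With the numbering of [11], we always require:

- **Ax.1:** $d(P,Q)=0$ if and only if $P=Q$.
- **Ax.4:** the balls are convex.
- **Ax.5:** $d$ is jointly continuous on each space.

Neither the triangle inequality nor symmetry is assumed. Two distorting functions are *equivalent* when one is a continuous strictly increasing transformation of the other, so that they differ only in how the radius is measured.

We consider four closure properties, all invariant under equivalence:

- **Marginalisation (M).** For every surjection $\pi$ between finite spaces, the image of $B_d^\delta(Q)$ under $\pi$ is $B_d^\delta(\pi Q)$.
- **Conditioning (C).** For every non-empty event $B$, the set $\{P_{|B}\mid P\in B_d^\delta(Q)\}$ of conditional probabilities is a ball, of some radius, around $Q_{|B}$.
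- **Iteration (I).** The set $\bigcup_{R\in B_d^\delta(Q)}B_d^\varepsilon(R)$ is a ball, of some radius, around $Q$.
- **Mixtures (X).** If $P_i\in B_d^\delta(Q_i)$ for $i=1,2$, on the same space, and $b\in(0,1)$, then some mixture $aP_1+(1-a)P_2$ belongs to $B_d^\delta(bQ_1+(1-b)Q_2)$.

The operation in (I) is the distortion of a credal set considered in [13] and [12, Sec. 6]. Property (X) holds with $a=b$ for every jointly convex $d$, such as an $f$-divergence. We call $d$ *stable* when it satisfies (M), (C) and (I).

Our main results are Theorems 6 and 7. The first determines the lower probabilities of all stable distorting functions, and all the stable functions whose credal sets are polytopes. The second lists all the distorting functions with the four properties. Exactly three of them are symmetric: the total variation, the Hellinger distance and the COR distance, which is Hilbert's projective metric.

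The closest earlier characterisations each isolate one kind of model. Wasserman [15] singled out density ratio classes, that is, COR, by invariance under updating and marginalisation. The branch of our proof where the radius does not change is a version of his result. Chateauneuf, Gajdos and Jaffray [2] characterised Huber's contamination models among 2-monotone capacities by properties of their updating. Vertical barrier models were introduced in [4], shown to be preserved by conditioning in [14], and studied as neighbourhoods in [9]. The behaviour of particular models under further operations is analysed in [6].

Iteration appears in the work of Cherny and Filipović [3] on concave transformations of a probability, where every positive concave generator gives a semigroup. Čencov's characterisation of the Fisher metric [1] presupposes a Riemannian structure. The recent characterisation of $\alpha$-divergences in [7] uses a locality axiom that makes the divergence a sum over outcomes. We assume none of these structures.

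Section 2 presents the models on the list, and Section 3 analyses an arbitrary stable model. The classification is given in Section 4 and its consequences in Section 5. The proofs are gathered in Appendices A and B.

## 2. Three families of stable models

**Definition 1.** *For $\lambda\in[0,1]$, let*
$$d_\lambda(P,Q)=\max_{\emptyset\ne A\subsetneq\mathcal X}\frac{Q(A)-P(A)}{\lambda P(A)+(1-\lambda)P(A^c)}.$$
*Let also*
$$d_{COR}(P,Q)=\log\frac Mm,\qquad h(P,Q)=\arccos\sum_x\sqrt{P(x)Q(x)},\qquad d_H=\sin^2h.$$

We have $d_0=1-1/M$ and $d_1=1/m-1$, which give the PMM and LV models, while $d_{1/2}$ is twice the total variation. Each $d_\lambda$ gives a curve of vertical barrier models. The function $d_H$ is equivalent to the Hellinger distance, and $h$ is half the Fisher–Rao distance.

**Proposition 1.** *The functions $d_\lambda$, $d_{COR}$ and $d_H$ are distorting functions satisfying (M), (C), (I) and (X). Their lower probabilities and conditional radii are those in Table 1.*

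| Model | $\underline P(A)$, with $x=Q(A)\in(0,1)$ | Radius given $B$ |
|---|---|---|
| $d_\lambda$ | $\dfrac{x-(1-\lambda)\delta}{1+(2\lambda-1)\delta}$ if $x>(1-\lambda)\delta$, otherwise $0$ | $\delta/Q(B)$ |
| $d_{COR}$ | $\dfrac{x}{x+e^\delta(1-x)}$ | $\delta$ |
| $d_H$ | $\big(\sqrt{x(1-\delta)}-\sqrt{(1-x)\delta}\big)^2$ if $x>\delta$, otherwise $0$ | $\delta/Q(B)$ |

TABLE 1. The three families.

Without iteration there are many more models.

**Example 1.** *Let $\psi\ge0$ be a convex function on $(0,\infty)$ vanishing only at $1$. The proof of Proposition 1 shows that*
$$d(P,Q)=\min_{c>0}\sum_xQ(x)\,\psi\big(cP(x)/Q(x)\big)$$
*satisfies (M), (C) and (X). For $\psi(z)=z\log z-z+1$ we obtain $1-e^{-KL(P,Q)}$, which gives the Kullback–Leibler model studied in [10]. This function is not symmetric and does not induce polytopes, so by Theorem 7 it fails (I).* ♦

## 3. Structure of a stable model

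### 3.1. Marginalising and iterating

To *merge* points of a pair is to add their masses. To *split* a point is to replace it by several points with the same ratio and the same total masses. We abbreviate $d((y,1-y),(x,1-x))$ to $d(y,x)$.

**Lemma 2.** *Let $d$ satisfy (M).*

*(a) Splitting does not change $d$. Merging, or applying the same Markov kernel to both arguments, does not increase it.*

*(b) If $P'$ is obtained from $P$ by moving mass from $x$ to $y$, and $P'(x)/Q(x)\ge P'(y)/Q(y)$, then $d(P',Q)\le d(P,Q)$.*

*(c) If $y\le y'\le x'\le x$, then $d(y',x')\le d(y,x)$.*

*(d) If $d(P,R_n)\to0$, then $R_n\to P$.*

Iteration provides a scale in which radii add up.

**Proposition 3.** *If $d$ satisfies (M) and (I), it is equivalent to a function $\rho$ such that:*

- *$\rho(P,Q)\le\rho(P,R)+\rho(R,Q)$ for all $P,Q,R$;*
- *for every $s\in[0,\rho(P,Q)]$, equality holds for some $R$ with $\rho(P,R)=s$.*

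When equality holds we say that $R$ is *between* $Q$ and $P$.

### 3.2. Conditioning

We study conditioning backwards. Given a pair $(P,Q)$ and $b\in(0,1)$, a *$b$-lift* is a pair
$$\big((aP,1-a),\,(bQ,1-b)\big),\qquad a\in(0,1),$$
on a space with one new point. We call $a$ its *weight*, and define its *relative ratio* $t$ by
$$a=\frac b{b+(1-b)t}.\tag{1}$$
Up to a common factor, the ratios of the lift are those of $(P,Q)$ together with $t$. A $b$-lift is *optimal* if it minimises $\rho$ among the $b$-lifts of $(P,Q)$. The optimal lift of largest weight is *canonical*.

The next result is the heart of the classification: two real numbers govern the way a stable model is conditioned.

**Theorem 4.** *Let $d$ be stable and let $\rho$ be as in Proposition 3. One of the following holds.*

*(a) Conditioning a pair on an event never increases $\rho$.*

*(b) There are $\theta>0$, $\kappa\in\mathbb R$, $C>0$ and an equivalent function $D$, with $\rho=v(D)$, such that*
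$$v'(x)=Cx^{\theta-1}(1+\kappa x)^{-\theta}\tag{2}$$
*in the interior of the range of $D$. On the optimal $b$-lifts of any pair $(P,Q)$, the function $D$ takes the value $bD(P,Q)$. The canonical lift has relative ratio*
$$t=\frac1{1+\kappa D(P,Q)}\in[m,M].\tag{3}$$

In case (b), merging the points outside $B$ gives
$$D(P,Q)\ge Q(B)\,D(P_{|B},Q_{|B}).\tag{4}$$

### 3.3. Two-point spaces

Only a few values of $(\theta,\kappa)$ can occur. We find them by comparing the cost of decreasing a small probability with the cost of increasing it.

**Proposition 5.** *Let $d$ be stable. There is a continuous increasing function $\ell$ such that $\rho(y,x)=\ell(x)-\ell(y)$ for $0<y\le x<1$. In case (b) of Theorem 4, either $D$ is a multiple of $d_0$ or $d_1$, or $D$ can be multiplied by a constant so that $\ell=v$ and*
$$\theta=1,\ \kappa>-1\qquad\text{or}\qquad\theta=\tfrac12,\ \kappa=-1.$$

## 4. The classification

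We begin with what the first three properties imply.

**Theorem 6.** *Every stable distorting function is equivalent to one of the following:*

*(i) $d_\lambda$, for some $\lambda\in[0,1]$;*

*(ii) $d_{COR}$;*

*(iii) a function that coincides with $d_H$ on two-point spaces, and therefore has the same lower probabilities as $d_H$ on every space.*

*In case (iii), the credal sets of small positive radius around the uniform distribution on three points are not polytopes. Hence a distorting function whose credal sets are polytopes is stable if and only if it is equivalent to some $d_\lambda$ or to $d_{COR}$.*

The last sentence covers the setting of [11, 12], where only polytopes are considered. Beyond that setting, closure under mixtures determines the credal sets in case (iii) as well.

**Theorem 7.** *A distorting function satisfies (M), (C), (I) and (X) if and only if it is equivalent to some $d_\lambda$, to $d_{COR}$ or to $d_H$.*

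## 5. Comparative analysis of the stable models

In [12, Sec. 6] it is asked which distorting functions give 2-monotone or completely monotone models. We can answer this within the stable class. Each property below is required for all spaces, centres and radii.

**Corollary 8.** *Let $d$ be stable. Then, up to equivalence:*

*(a) its lower probabilities are 2-monotone;*

*(b) they are completely monotone if and only if $d$ is $d_1$ or $d_{COR}$;*

*(c) its lower previsions are 2-monotone if and only if $d$ is some $d_\lambda$;*

*(d) $d$ is symmetric and satisfies (X) if and only if it is $d_{1/2}$, $d_{COR}$ or $d_H$.*

| Model | Polytope | 2-monotone on gambles | Completely monotone on events | Symmetric | Radius kept by conditioning |
|---|---|---|---|---|---|
| LV ($d_1$) | YES | YES | YES | NO | NO |
| TV ($d_{1/2}$) | YES | YES | NO | YES | NO |
| PMM and the other $d_\lambda$ | YES | YES | NO | NO | NO |
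| COR | YES | NO | YES | YES | YES |
| Hellinger | NO | NO | NO | YES | NO |

TABLE 2. The models satisfying (M), (C), (I) and (X).

## 6. Synthesis and conclusions

None of the models compared in [12] was best in every respect. Among stable models this cannot be avoided. For instance, none of them both keeps its radius under conditioning and is 2-monotone on gambles. The only stable polytopal models missing from that comparison are the interpolations $d_\lambda$. If polytopes are not required and (X) is, exactly one more model appears.

Our results concern functions defined on all finite spaces at once, and the proofs use this freedom. We have not determined whether (X) can be dropped from Theorem 7. By Theorem 6, any additional model would have the same lower probabilities as the Hellinger model.

## Appendix A. Proofs

We write $|p|$ for the total mass of a vector. We denote by $K_\eta$ the Markov kernel that mixes a probability with the uniform one, giving the latter weight $\eta\in(0,1)$. It is injective, and its image lies in a compact subset of $\mathbb P^*(\mathcal X)$.

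**Proof of Proposition 1.** Ax.1 and Ax.5 are clear. For positive vectors $p,q$ define
$$\Psi_\lambda(p,q)=\inf\{\delta\ge0: |(p-q)^+|\le\lambda\delta,\ |(q-p)^+|\le(1-\lambda)\delta\},$$
$$\Psi_{COR}(p,q)=2\max_x\Big|\log\frac{p(x)}{q(x)}\Big|,\qquad\Psi_H(p,q)=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2.$$
We claim that in each case
$$d(P,Q)=\min_{c>0}\Psi(cP,Q).\tag{5}$$
For COR the minimiser is $(mM)^{-1/2}$. For $d_H$ the unique minimiser is $\cos^2h$.

For $d_\lambda$, put $w(x)=\lambda x+(1-\lambda)(1-x)$. If $\Psi_\lambda(cP,Q)\le\delta$, then
$$cP(A)\ge Q(A)-(1-\lambda)\delta,\qquad cP(A^c)\le Q(A^c)+\lambda\delta.$$
Eliminating $c$ gives $Q(A)-P(A)\le\delta w(P(A))$. Conversely, let $\delta=d_\lambda(P,Q)$ and $c=1+(2\lambda-1)\delta$. This is positive, being $w(Q(A))/w(P(A))$ for a maximising event. For all $A$ we have $Q(A)-cP(A)\le(1-\lambda)\delta$. Hence $|(Q-cP)^+|\le(1-\lambda)\delta$ and $|(cP-Q)^+|=|(Q-cP)^+|+c-1\le\lambda\delta$. This proves (5).

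Each $\Psi$ has jointly convex sublevel sets. Mixing $(c_1P_1,Q_1)$ and $(c_2P_2,Q_2)$ gives (X) with $a=bc_1/(bc_1+(1-b)c_2)$, and the case $Q_1=Q_2$ gives Ax.4. Each $\Psi$ is unchanged by splitting and does not increase under merging. This gives (M), and reduces the lower probabilities to a direct computation on two points.

Each $\Psi$ does not increase when points are deleted, and is unchanged when points of ratio $1$ are added. It is homogeneous of degree $1$, or of degree $0$ for COR. Thus the least value of $d(P,Q)$ among the $P$ with $P_{|B}=P'$ is $Q(B)d(P',Q_{|B})$, or $d(P',Q_{|B})$ for COR. It is attained by extending the optimal multiple of $P'$ by $Q$ outside $B$ and normalising. This gives (C) and the radii.

For (I), it suffices to find an equivalent function that satisfies the triangle inequality and is additive along a path from $Q$ to $P$. For $d_{COR}$ take the path proportional to $Q^{1-\tau}P^\tau$. For $h$ take the great circle arc from $\sqrt Q$ to $\sqrt P$. For $d_\lambda$ take
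$$\rho_\lambda(P,Q)=\max_{\emptyset\ne A\subsetneq\mathcal X}\int_{P(A)}^{Q(A)}\frac{dx}{w(x)}=\frac{\log(1+(2\lambda-1)d_\lambda(P,Q))}{2\lambda-1},\tag{6}$$
read as $d_\lambda$ when $\lambda=1/2$. The triangle inequality is clear. Let $R_\tau=Q+\tau(P-Q)$ and $\sigma<\tau$. An event with $g_A=Q(A)-P(A)>0$ contributes
$$\frac{\tau-\sigma}{w(Q(A))/g_A-(2\lambda-1)\tau}$$
to the maximum defining $d_\lambda(R_\tau,R_\sigma)$. The same event is therefore maximising on every subsegment, so $\rho_\lambda$ is additive along segments. □

**Proof of Lemma 2.** (a) By (M), merging does not increase $d$, and relabelling preserves it. Suppose that each point of $Q$ is split into equal parts, giving $Q'$. By (M), the ball of radius $d(P,Q)$ around $Q'$ contains a probability with marginal $P$. Its average over the permutations within the blocks is the split version of $P$, and lies in the ball by Ax.4. By merging, the same bound holds for splittings in rational proportions, and by Ax.5 for all splittings. The reverse inequality follows by merging. Finally, a Markov kernel is a splitting followed by a merging.

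(b) Let $P''$ be obtained from $P$ by redistributing the mass of $\{x,y\}$ in proportion to $Q$. Then $d(P'',Q)\le d(P,Q)$ by (a), and $P'$ lies on the segment from $P$ to $P''$.

(c) For $y<x$, the affine map sending $y,x$ to $y',x'$ maps $[0,1]$ into itself, so it is a Markov kernel.

(d) We have $d(K_\eta P,K_\eta R_n)\to0$. Compactness, Ax.1 and Ax.5 give $K_\eta R_n\to K_\eta P$. □

**Proof of Proposition 3.** The values of $d$ form an interval with endpoints $0$ and $\bar d\le\infty$. Call $(P,Q)$ *$(\delta,\varepsilon)$-reachable* if $d(R,Q)\le\delta$ and $d(P,R)\le\varepsilon$ for some $R$.

By Lemma 2(a), neither $d$ nor reachability changes when two pairs $(P,Q)$ and $(P',Q')$ are replaced by
$$(P\otimes Q',\,Q\otimes Q')\quad\text{and}\quad(Q\otimes P',\,Q\otimes Q').\tag{7}$$
These have the same centre. So, by (I), if a pair is reachable, then so is every pair with a value of $d$ that is no larger.

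Let $\delta\oplus\varepsilon$ be the supremum of $d$ over the reachable pairs. A pair $(P,Q)$ attaining this value is also reachable, because the ball given by (I) contains points of the segment $[Q,P]$ with every smaller value of $d$. Thus $(P,Q)$ is reachable exactly when $d(P,Q)\le\delta\oplus\varepsilon$.

The operation $\oplus$ on $[0,\bar d]$ is non-decreasing and has neutral element $0$. It is associative, because composition of relations is. If $0<\delta<\bar d$, take a pair with $d(P,Q)>\delta$ and the last point $R$ of $[Q,P]$ with $d(R,Q)\le\delta$. The points just beyond $R$ show that $\delta\oplus\delta>\delta$.

We next prove continuity. Let $\delta_n\downarrow\delta$ and $\varepsilon_n\downarrow\varepsilon$, and let $(P,Q)$ be $(\delta_n,\varepsilon_n)$-reachable through $R_n$ for every $n$. A limit point of $K_\eta R_n$ shows that $d(K_\eta P,K_\eta Q)\le\delta\oplus\varepsilon$. Letting $\eta\to0$ proves right-continuity.

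Now let $0<\varepsilon<\bar d$ and $\eta>0$. Inside a segment on which $d$ equals $\varepsilon$, take a shortest subsegment with the same orientation and the same value. Intermediate points near its two ends give $\varepsilon'<\varepsilon$ with $\varepsilon'\oplus\eta\ge\varepsilon$ and $\eta\oplus\varepsilon'\ge\varepsilon$. Hence
$$\delta\oplus\varepsilon\le\Big(\sup_{\varepsilon'<\varepsilon}\delta\oplus\varepsilon'\Big)\oplus\eta.$$
Letting $\eta\to0$ proves left-continuity in the second variable, and the first variable is treated in the same way. At $\bar d$, left-continuity follows from $\delta\oplus\varepsilon\ge\max\{\delta,\varepsilon\}$. Being monotone and separately continuous, $\oplus$ is continuous.

Ling's theorem [8] applies to any continuous, associative, non-decreasing operation on $[0,\bar d]$ with neutral element $0$ and with $\delta\oplus\delta>\delta$ in the interior. It gives a continuous strictly increasing $g:[0,\bar d]\to[0,\infty]$ with $g(0)=0$ and
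$$g(\delta\oplus\varepsilon)=\min\{g(\delta)+g(\varepsilon),g(\bar d)\}.$$
Then $\rho=g\circ d$ has both required properties. It is finite, because every segment can be divided into finitely many pieces with $d<\bar d$. □

**Proof of Theorem 4.** Write $Q^b=(bQ,1-b)$.

*Step 1: the cost of a lift.* If $t>M$, the lift with relative ratio $M$ is obtained from the one with relative ratio $t$ by moving mass from the new point to each old point in turn. By Lemma 2(b), this does not increase $\rho$. The case $t<m$ is analogous. Hence the minimum of $\rho$ over the $b$-lifts is attained with $t\in[m,M]$, and it is continuous in $(b,P,Q)$.

For fixed $Q$ and $b$, the sublevel sets of this minimum are balls around $Q$, by (C). Using (7), we conclude that it has the form $F(b,\rho(P,Q))$, with $F(b,\cdot)$ non-decreasing. This function is continuous, as is seen by moving $P$ along a segment. Put $F(1,r)=r$. For $r>0$,
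$$0<F(b,r)\le r,\qquad F(bc,r)=F(b,F(c,r)).\tag{8}$$
Indeed, the lift with $a=b$ is the image of the pair under a Markov kernel. Two successive lifts become a single one by merging the new points, and a single one becomes two by splitting. By (8), $F$ is non-decreasing in $b$. It is also continuous at $b=1$, as is seen by merging the new point with an old one.

*Step 2: two inequalities.* Fix $b<1$ and a pair with $\rho(P,Q)=r>0$. For small $\varepsilon$, take $R_\varepsilon$ between $Q$ and $P$ with $\rho(P,R_\varepsilon)=\varepsilon$. Let $a_\varepsilon$ be the weight of an optimal $b$-lift of $(R_\varepsilon,Q)$, chosen as in Step 1. Since $R_\varepsilon\to P$, the number $a^*=\limsup_{\varepsilon\to0}a_\varepsilon$ is the weight of an optimal $b$-lift of $(P,Q)$, with $t\in[m,M]$.

Following the lift of $(R_\varepsilon,Q)$ by an optimal $a_\varepsilon$-lift of $(P,R_\varepsilon)$ gives $F(b,r)\le F(b,r-\varepsilon)+F(a_\varepsilon,\varepsilon)$. Thus, for every $c\in(a^*,1)$ and all small $\varepsilon$,
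$$F(b,r)-F(b,r-\varepsilon)\le F(c,\varepsilon).\tag{9}$$

Conversely, let $(\tilde P,Q^b)$ be any optimal lift, with weight $a$, and let $0<c<a$. Given $0<\eta<F(c,\varepsilon)$, take $\tilde R=(a'R,1-a')$ between $Q^b$ and $\tilde P$ with $\rho(\tilde P,\tilde R)=\eta$. For small $\varepsilon$ we have $a'>c$, by Lemma 2(d). Then
$$F(c,\rho(P,R))\le F(a',\rho(P,R))\le\eta<F(c,\varepsilon).$$
So $\rho(P,R)<\varepsilon$ and $\rho(R,Q)>r-\varepsilon$. Therefore $F(b,r)-\eta=\rho(\tilde R,Q^b)\ge F(b,r-\varepsilon)$. Letting $\eta\uparrow F(c,\varepsilon)$, we obtain for all small $\varepsilon$
$$F(b,r)-F(b,r-\varepsilon)\ge F(c,\varepsilon).\tag{10}$$

*Step 3: the exponent.* Let $\overline\Gamma(c)$ and $\underline\Gamma(c)$ be the upper and lower limits of $F(c,\varepsilon)/\varepsilon$ as $\varepsilon\to0$. By (8), the first is submultiplicative and the second is supermultiplicative.

Take $b_n\uparrow1$. Monotone functions are differentiable almost everywhere, so we can fix a pair at whose value $r>0$ every $F(b_n,\cdot)$ has a derivative $L_n$. Let $a_n$ be the corresponding value of $a^*$. By (1), $a_n\to1$. By (9) and (10) we have $L_n\le1$ and, for every integer $j\ge1$,
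$$\overline\Gamma(c)\le L_n^j\ \text{ if }c<a_n^j,\qquad\underline\Gamma(c)\ge L_n^j\ \text{ if }a_n^j<c<1.$$
Write $L_n=a_n^{\theta_n}$ and pass to a subsequence with $\theta_n\to\theta\in[0,\infty]$. Choosing $j_n$ so that $a_n^{j_n}\to c$, first from above and then from below, gives $\overline\Gamma(c)=\underline\Gamma(c)=c^\theta$ for all $c\in(0,1)$.

If $\theta=\infty$, then (9) shows that the continuous function $F(b,\cdot)$ has zero left derivative everywhere. It then vanishes, contradicting (8). So $\theta<\infty$. Now (9) and (10) give, for every $b<1$ and every pair with $r>0$,
$$\partial_r^-F(b,r)=(a^*)^\theta\ge a^\theta\quad\text{for every optimal weight }a.\tag{11}$$
If $\theta=0$, then $F(b,r)=r$, and (a) follows by merging the points outside the conditioning event.

*Step 4: canonical lifts.* Assume $\theta>0$. By (11), $F(b,\cdot)$ is strictly increasing and $F(b,r)<r$. Moreover, $a^*$ is the canonical weight, and it depends only on $(b,r)$. Let $t(b,r)$ be the corresponding relative ratio.

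Split the new point of a canonical $bc$-lift so as to obtain a $b$-lift of a $c$-lift. Both are optimal, by (8) and strict monotonicity. Both are canonical, since otherwise two canonical lifts followed by a merging would give an optimal $bc$-lift of larger weight. Comparing ratios, $t(c,r)=t(bc,r)=:t(r)$ and
$$t(F(c,r))=\frac{t(r)}{c+(1-c)t(r)}.\tag{12}$$
Equivalently, $k=1/t-1$ satisfies $k(F(c,r))=c\,k(r)$.

*Step 5: the scale.* For $r>0$, the map $b\mapsto F(b,r)$ is continuous and strictly increasing. Its limit at $0$ is fixed by every $F(c,\cdot)$, so it is $0$. The map is therefore a bijection from $(0,1]$ onto $(0,r]$. By (8), the rule
$$u(F(b,r))=b\,u(r)$$
defines, up to a constant factor, a continuous strictly increasing function $u$ on the range of $\rho$, with $u(0)=0$. Put $D=u\circ\rho$ and $v=u^{-1}$. Step 4 gives $k=\kappa u$ for a constant $\kappa$, which is (3).

By (1) and (11), the left derivative of $F(b,\cdot)$ at $v(x)$ is $\big(b(1+\kappa x)/(1+\kappa bx)\big)^\theta$. This is continuous, so it is a two-sided derivative. Let $x$ be a point where $v$ is differentiable. The identity $v(bx)=F(b,v(x))$ shows that $v$ is differentiable at every $bx$, and that
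$$v'(bx)(bx)^{1-\theta}(1+\kappa bx)^\theta=v'(x)x^{1-\theta}(1+\kappa x)^\theta.$$
Almost every $x$ is such a point, so (2) follows. □

**Proof of Proposition 5.** Let $y<z<x$ and $0\le s<\rho(z,x)$. Take $z'$ between $x$ and $y$, in the sense of Proposition 3, with $\rho(z',x)=s$. Lemma 2(c) gives $z'>z$, and then $\rho(y,x)-s=\rho(y,z')\ge\rho(y,z)$. Hence $\rho(y,x)=\rho(y,z)+\rho(z,x)$, and $\ell$ exists.

Assume case (b). If the relative ratio (3) equals $m$ for every pair, then $\kappa D=d_1$. If it equals $M$ for every pair, then $-\kappa D=d_0$. We may therefore suppose that some pair has $t>m$ and some pair has $t<M$. Note that $v(x)\asymp x^\theta$ as $x\to0$.

*Decreasing a small probability.* Take a pair with $t>m$, and a point of ratio $m$. In the canonical $b$-lift, the centre gives this point a mass $x$ proportional to $b$, and its ratio tends to $m/t$ as $b\to0$. Fix $\gamma\in(m/t,1)$. Merging all the other points and using Lemma 2(c), we get for small $x$
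$$\ell(x)-\ell(\gamma x)\le v(bD(P,Q))=O(x^\theta).$$
Summing over $x,\gamma x,\gamma^2x,\dots$ shows that $\ell(0^+)$ is finite, and we set it to $0$. Then $\ell(x)$ is interior to the range of $\rho$, because $\ell(x)<\rho(y,x')$ for $x'>x$ and small $y$. Thus
$$\beta(x):=\lim_{y\to0}D(y,x)=v^{-1}(\ell(x))<\infty.$$

Let $y<bx$. Merging the last two points of an optimal $b$-lift of $(y,x)$ gives $bD(y,x)\ge D(ay,bx)\ge D(y,bx)$. On the other hand, the $b$-lift with relative ratio $M$ is a splitting of a pair $(y',bx)$ with $y'<bx$, so $bD(y,x)\le\beta(bx)$. Letting $y\to0$ gives $\beta(bx)=b\beta(x)$.

We rescale $D$ so that $\beta(x)=x$, which only changes $C$ and $\kappa$. Then $\ell=v$ on $(0,1)$, and (3) gives $\kappa\ge-1$.

*Increasing a small probability.* The same argument, applied to a point of ratio $M$ in a pair with $t<M$, gives $\gamma>1$ such that
$$\ell(1-x)-\ell(1-\gamma x)=O(x^\theta).$$
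For the reverse bound, consider the two-point pair $(1-\gamma x,1-x)$. Split from its first point a piece to which the centre gives mass $x$, and condition on this piece together with the second point. As $x\to0$, the conditional pair tends to $(1/(1+\gamma),1/2)$. By (4), $D(1-\gamma x,1-x)$ is at least a positive multiple of $x$. Consequently
$$v(1-x)-v(1-\gamma x)\asymp x^\theta.$$
By (2), the left side has order $x$ if $\kappa>-1$, and order $x^{1-\theta}$ if $\kappa=-1$. So $\theta=1$ in the first case and $\theta=1/2$ in the second. □

When $\theta=1/2$ and $\kappa=-1$, the function $v$ is a multiple of $\arcsin\sqrt x$. After rescaling $\rho$, we have
$$D=\sin^2\rho,\qquad\kappa=-1,\qquad\rho=h\text{ on two-point spaces.}\tag{H}$$
The function $h$ itself satisfies (H). By (5), its only optimal lift is the one with $t=1/\cos^2h$.

We need some facts about the *arc* of a pair with $P\ne Q$, given by
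$$\sqrt{R_\tau}=\frac{\sin(h-\tau)\sqrt Q+\sin\tau\sqrt P}{\sin h},\qquad0\le\tau\le h=h(P,Q).$$
The coordinates of $\sqrt{R_\tau}$ are sinusoids, strictly concave while they are positive. Their derivative at $\tau=h$ is $(\cos h\sqrt P-\sqrt Q)/\sin h$. Call a point *rising*, *neutral* or *falling* according as this derivative is positive, zero or negative. Equivalently, its value of $\sqrt{Q/P}$ is below, equal to or above the $P$-mean of $\sqrt{Q/P}$. Deleting a neutral point therefore preserves the type of the others, and the pair is the canonical lift, for $h$, of what remains.

Call a pair *special* if it is obtained from a two-point pair with $P\ne Q$ by a canonical lift, possibly followed by a splitting of the new point. Under (H), $\rho$ and $h$ have the same special pairs and agree on them.

**Lemma 9.** *Assume (H). If $(P,Q)$ is special and $R$ is between $Q$ and $P$ for $\rho$, then $R$ is the point of the arc with $h(P,R)=\rho(P,R)$.*

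*Proof.* Let $s=\rho(P,R)>0$. Let $i$ be a new point and $B=\mathcal X\setminus\{i\}$. By Step 4 of the proof of Theorem 4, $(P,Q)$ is the canonical lift of $(P_{|B},Q_{|B})$. If $P'_{|B}=P_{|B}$, then
$$\rho(P',R)\ge\rho(P',Q)-\rho(R,Q)\ge\rho(P,R),$$
and equality throughout forces $(P',Q)$ to be optimal. So $(P,R)$ is also a canonical lift. By (3) and (12), its new point has ratio $1/(1-D(P,R))$. That is, $R(i)=P(i)\cos^2s$.

The new points can thus be merged in $P$, $Q$ and $R$ without changing any distance. Taking now for $B$ the two old points, we know $R(B)$, and $R(B)\,d_H(P_{|B},R_{|B})=\sin^2s$. Moreover, by (4),
$$Q(B)D(R_{|B},Q_{|B})\le D(R,Q)<D(P,Q)=Q(B)D(P_{|B},Q_{|B}).$$
So $R_{|B}$ lies on the same side of $P_{|B}$ as $Q_{|B}$. These conditions determine $R$ from $s$. The same argument applied to $h$ shows that the point of the arc satisfies them. □

**Proof of Theorem 6.** We go through the cases left by Theorem 4 and Proposition 5, other than $d_0$ and $d_1$.

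*Case (a) of Theorem 4.* Two-point pairs with the same $M/m$ are obtained from each other by relabelling, splitting and conditioning. So on two points $\rho$ is a function of $d_{COR}$. By the additivity in Proposition 5, it equals $Cd_{COR}$ for a constant $C$.

For a general pair, conditioning on two points with ratios $m$ and $M$ gives $\rho\ge Cd_{COR}$. The function $P/Q$ is a convex combination of functions with values in $\{m,M\}$. Hence $P$ is a convex combination of probabilities proportional to $(MI_A+mI_{A^c})Q$. Each of these has distance at most $C\log(M/m)$ from $Q$, by Lemma 2(a). Ax.4 gives $\rho\le Cd_{COR}$.

*Case $\theta=1$, $\kappa>-1$.* Here $v(x)=C\log(1+\kappa x)/\kappa$, read as $Cx$ if $\kappa=0$. Thus $D(y,x)=(x-y)/(1+\kappa y)$ for $y\le x$. Put $\lambda=(1+\kappa)/(2+\kappa)$ and
$$D'(P,Q)=(1-\lambda)d_\lambda(P,Q)=\max_A\frac{Q(A)-P(A)}{1+\kappa P(A)}.$$
Merging into two points gives $D\ge D'$.

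Suppose that $0<\delta=D'(P,Q)<\min_xQ(x)$. The negative part of $(1+\kappa\delta)P-Q$ has mass $\delta$, so its positive part has mass $(1+\kappa)\delta$. Hence $P$ is a convex combination of the probabilities
$$P_{ij}=\frac{Q-\delta I_{\{i\}}+(1+\kappa)\delta I_{\{j\}}}{1+\kappa\delta},\qquad i\ne j.$$
Let $b=Q(\{i,j\})$. The conditional of $(P_{ij},Q)$ on $\{i,j\}$ has $D=\delta/b$. If $b<1$, then $(P_{ij},Q)$ is a splitting of its $b$-lift with relative ratio $1/(1+\kappa\delta/b)$, which is canonical. So $D(P_{ij},Q)=\delta$, and Ax.4 gives $D(P,Q)\le\delta$.

Thus $\rho=v(D')$ for sufficiently close pairs. The function $v(D')$ is a multiple of (6), so it is additive along segments. Subdividing a segment and using the triangle inequality gives $\rho\le v(D')$ for all pairs. Hence $D=D'$.

*Case (H).* The equality of the lower probabilities follows from (M). Let $Q$ be uniform on three points. For $y\in(0,1/4)$, let $(P_y,Q)$ be the canonical $\frac23$-lift of $(y,1/2)$. The arcs of these pairs leave $Q$ in different directions, because along each great circle the third coordinate is stationary at only one positive point, namely $P_y$.

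Let $0<s<\inf_y\rho(P_y,Q)$. By Lemma 9, each arc leaves $B_\rho^s(Q)$ at a point $R$ with $h(R,Q)=s$. So the boundary of the ball contains infinitely many points of the curve $\sum_x\sqrt{R(x)Q(x)}=\cos s$. By strict concavity this curve meets each line at most twice, so the credal set is not a polygon.

The last assertion of the theorem now follows from Proposition 1. □

**Proof of Corollary 8.** (a) The functions of $x$ in Table 1 are convex, and convex transformations of a probability are 2-monotone [5, Ex. 2.1].

(b) LV and COR are completely monotone on events [11]. In the other cases, for small $\delta>0$, the function $f$ in Table 1 vanishes on some $(0,x_0]$ and is positive at some rational $x_1<1$. Let $Q$ be uniform on $n$ points, with $nx_1$ an integer. If $\underline P$ were a belief function, its focal sets would have more than $nx_0$ points. Averaging over the events of size $nx_1$ would give $f(x_1)\le x_1^{nx_0}$, which fails for large $n$.

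(c) The credal sets of $d_\lambda$ are defined by bounds on events, so by (a) their lower previsions are 2-monotone. Those of COR are not [11, Ex. 1]. In case (iii) they are not either, since the credal set of a 2-monotone lower prevision is a polytope.

(d) This follows from Theorem 7, since on two points $d_\lambda$ is symmetric only for $\lambda=1/2$. □

## Appendix B. The Hellinger case under mixtures

**Proof of Theorem 7.** By Proposition 1 and the proof of Theorem 6, it remains to show that (H) and (X) imply $\rho=h$.

For positive vectors, define
$$U(p,q)=|q|\,D(p/|p|,q/|q|),\qquad\Psi(p,q)=\lim_{N\to\infty}U\big((p,N),(q,N)\big).$$
By (4), deleting points does not increase $U$, so the limit is increasing. The function $\Psi$ is lower semicontinuous and homogeneous of degree $1$. It is unchanged by splitting and by adding points of ratio $1$. On a single point $\Psi=\Psi_H$, by (H). By Theorem 4,
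$$U(p,q)=\min_{c>0}\Psi(cp,q),\quad\text{attained when }c|p|=|q|-U(p,q).\tag{13}$$

*Step 1: $\Psi$ is subadditive.* Let $\Psi(p_j,q_j)<\psi_j<\infty$ for $j=1,2$, on the same space. Add to $(p_j,q_j)$ two points of ratio $1$, so that the second vector has total mass $N\psi_j$. Give the new points masses in proportion $2:1$ for $j=1$ and $1:2$ for $j=2$. The normalised pairs have $D\le1/N$.

Apply (X) with $b=\psi_1/(\psi_1+\psi_2)$, obtaining a weight $a_N$. The two mixtures give the first new point probabilities $(1+a_N)/3+o(1)$ and $(1+b)/3+o(1)$. Since their distance tends to $0$, merging into two points shows that $a_N\to b$.

Multiply both mixtures by $N(\psi_1+\psi_2)$. The result has $U\le\psi_1+\psi_2$. On the old points it tends to $(p_1+p_2,q_1+q_2)$. The new points have masses tending to infinity and ratios tending to $1$. Keep only a piece of one of them, of fixed mass, and let $N\to\infty$. Then let that mass tend to infinity. We obtain
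$$\Psi(p_1+p_2,q_1+q_2)\le\Psi(p_1,q_1)+\Psi(p_2,q_2).$$

The same inequality holds when two pairs of vectors on disjoint spaces are placed side by side. To see this, pad each with points of ratio $1$ and vanishing mass, and use lower semicontinuity. Decomposing into single points gives $\Psi\le\Psi_H$, and hence $\rho\le h$ by (13). We record two consequences.

- The function $\sqrt\Psi$ satisfies the triangle inequality. Indeed, it is the limit of $\sqrt N\rho$ on the normalised versions of $((p,N),(q,N))$.
- If $\Psi(p,q)=\Psi_H(p,q)$, then the same equality holds for any $(p',q')$ whose ratios all occur in $(p,q)$. Indeed, after splitting, $(p,q)$ consists of a small multiple of $(p',q')$ and a remainder, and $\Psi\le\Psi_H$ on both parts.

*Step 2: $\rho=h$ on pairs with at most one falling point.* We use induction on the number of points, the case of two being (H). Suppose that $P\ne Q$ and that no point other than the first is falling. Extend the arc $\xi(\tau)=\sqrt{R_\tau}$ to the first time $T\ge h(P,Q)$ at which $\xi_i'=0$ for some $i\ge2$.

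Suppose that $\xi_1$ vanishes at a time not later than $T$. At that time the identity $\sum_i\xi_i\xi_i'=0$ forces $\xi_i'=0$ for all $i\ge2$. These coordinates are then proportional, so the pair is a splitting of a two-point pair and we are done.

Otherwise $(R_T,Q)$ is a pair with a neutral point and at most one falling point. Deleting the neutral point gives a pair to which the induction hypothesis applies. That pair has the same canonical lifts for $\rho$ and for $h$, so $\rho(R_T,Q)=T$. Since $\rho\le h$,
$$T\le\rho(R_T,P)+\rho(P,Q)\le T-h(P,Q)+\rho(P,Q).$$
Hence $\rho(P,Q)=h(P,Q)$.

*Step 3: a strict minimum.* Fix $k\ge2$. Let $P$ be uniform on $k+2$ points, and define $Q^0$ by
$$\sqrt{Q^0}=\cos r\,\sqrt P+\frac{\sin r}{\sqrt2}(1,-1,0,\dots,0).$$
We take $r>0$ so small that this vector is positive and $\{R:\rho(P,R)\le2r\}$ is compact, which is possible by Lemma 2(d). The pair $(P,Q^0)$ is special: point $1$ is falling, point $2$ is rising, and the others are neutral.

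Put $V(q)=U(P,q)$. We claim that $Q^0$ is a strict local minimum of $V$ when $q_1=Q^0_1$ and $q_2=Q^0_2$ are kept fixed. The value $V(Q^0)$ is that of $U$ on the points $\{1,2\}$. For $i\ge3$, $V(q)$ is at least the value of $U$ on the points $\{1,2,i\}$. It therefore suffices to show that this three-point lift is not optimal when $q_i$ differs slightly from $Q_i^0$.

If $q_i>Q_i^0$, its relative ratio is smaller than the canonical one. Its weight is then larger, so it is not optimal. If $q_i$ is slightly smaller than $Q_i^0$, then points $2$ and $i$ are rising. By Step 2, $\rho=h$ on this lift, and for $h$ only the canonical lift is optimal. This proves the claim.

Consequently, for every sufficiently small $\omega=(\omega_3,\dots,\omega_{k+2})$, the function $V(q)-\sum_{i\ge3}\omega_iq_i$ has a local minimum $q=q(\omega)$ in these coordinates, and $q(\omega)\to Q^0$ as $\omega\to0$.

*Step 4: $\Psi=\Psi_H$ for ratios close to $1$.* Let $q=q(\omega)$, $Q=q/|q|$ and $\varphi=\rho(P,Q)$. Define $s\in(0,\varphi)$ by $\tan s=\frac12\tan\varphi$. Take $R$ between $Q$ and $P$ with $\rho(P,R)=s$.

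By compactness and Lemma 9, as $\omega\to0$ the point $R$ tends to an interior point $R^0$ of the arc of $(P,Q^0)$. In $(R^0,Q^0)$ all points but the first are rising, by the strict concavity of the coordinates. The same is then true of $(R,Q)$ for small $\omega$. Step 2 gives $h(R,Q)=\rho(R,Q)=\varphi-s$.

Put $q'=|q|(\cos^2\varphi+\frac14\sin^2\varphi)R$, so that
$$\sqrt{|q'|}\,(\cos s,\sin s)=\sqrt{|q|}\,(\cos\varphi,\tfrac12\sin\varphi).$$
This identity and the law of cosines give
$$V(q')=\Psi_H(q',q)=\tfrac14V(q).$$
By (13) and Step 1, every positive vector $z$ satisfies
$$\sqrt{V(z)}\le\sqrt{V(q')}+\sqrt{\Psi(q',z)}\le\sqrt{V(q')}+\sqrt{\Psi_H(q',z)},\tag{14}$$
and we have just shown that equality holds at $z=q$. In particular, $\Psi(q',q)=\Psi_H(q',q)$.

The square of the right side of (14) is smooth near $q$ and touches $V$ from above at $q$. By the choice of $q$, its partial derivative in each coordinate $i\ge3$ equals $\omega_i$. That is,
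$$\omega_i=2\big(1-\sqrt{q_i'/q_i}\big).$$
So any $k$ numbers sufficiently close to $1$ occur among the ratios of some such $(q',q)$. By Step 1, $\Psi=\Psi_H$ on all pairs of vectors on $k$ points whose ratios are sufficiently close to $1$.

*Step 5: conclusion.* Let $(P,Q)$ now be a pair on $k$ points with ratios close to $1$. The minimiser $c=1-D(P,Q)$ in (13) is close to $1$, because $D\le d_H$. Therefore
$$D(P,Q)=\Psi(cP,Q)=\Psi_H(cP,Q)\ge d_H(P,Q),$$
and $\rho=h$ on such pairs.

For an arbitrary pair on $k$ points, Proposition 3 gives a chain from $Q$ to $P$ with $N$ steps of length $\rho(P,Q)/N$. Apply $K_\eta$ to the chain. By compactness, for large $N$ every step has ratios close to $1$. The triangle inequality for $h$ and Lemma 2(a) then give
$$h(K_\eta P,K_\eta Q)\le\rho(P,Q).$$
Letting $\eta\to0$ yields $h\le\rho$. Since $k$ was arbitrary and $\rho\le h$, we conclude that $\rho=h$. □
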